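\documentclass[runningheads]{llncs}
\usepackage[T1]{fontenc}
\usepackage{amsmath}
\usepackage{amssymb}
\usepackage{booktabs}
\usepackage{enumerate}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\I}{\mathbb{I}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\err}{\operatorname{err}}
\newcommand{\pos}{\operatorname{pos}}
\newcommand{\cost}{\operatorname{cost}}

\begin{document}
\title{The Sample Complexity of Certifying Counterfactual Explanations Against Retraining}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Certifying Counterfactual Explanations Against Retraining}
\institute{}
\maketitle

\begin{abstract}
A counterfactual explanation helps its recipient only if it is still accepted after the model has been retrained. Existing guarantees either assume a form for the model change or concern a point fixed before training, whereas a counterfactual is found by searching the trained model. We determine how much data is needed to certify counterfactuals against retraining on fresh data, whatever search produces them. A vote over copies of any learner gives such a certificate at a small extra recourse cost, and multiplies the sample size by the dual VC dimension. We prove that this factor cannot be avoided by any training algorithm or robustness test. Linear classifiers on $p$ features can be learned from $\Theta(p)$ examples, but certifying them takes $\Theta(p^2)$, with matching bounds in accuracy and coverage. With fewer examples, a sound test certifies almost nobody, even on a mixture of two Gaussians. For one-hidden-layer ReLU networks with $W$ weights the sample complexity is $\widetilde\Theta(Wp)$. For general classes of VC dimension $d$ it is $2^{\Theta(d)}$ in the worst case. The upper bound also covers dataset perturbation for deep networks trained by stochastic gradient descent, without convexity or Lipschitz assumptions.

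\keywords{Explainable Artificial Intelligence \and Counterfactual Explanation \and Model Change \and Sample Complexity}
\end{abstract}

\section{Introduction}
\subsection{Background}
A counterfactual explanation tells a rejected applicant which change of features would lead to acceptance \cite{wachter}. Making the change takes time, and in the meantime the model is retrained. Experiments show that counterfactuals are often invalidated in this way, even when the old and new models agree on most test data \cite{black,rawal}. One therefore wants a \emph{robustness test}: a rule, computed from the present data, that marks a set of points as safe to recommend.

Such a test faces a selection effect. A test point is independent of the training sample, but a counterfactual is optimized against the trained model and against the test itself. The search can settle exactly where sampling error happens to favour the applicant. This paper asks when a test can withstand every such search, and how much data that takes.

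\subsection{Related Works}
Most guarantees for counterfactuals start from a postulated family of model changes; see the survey \cite{survey}. Upadhyay et al.\ \cite{roar} and Jiang et al.\ \cite{jiang} bound the change in parameters, and Turbal et al.\ \cite{ellice} use an ellipsoid of near-optimal models. Hamman et al.\ \cite{hamman} assume that the new model is Lipschitz and centred at the old one. Xu and Wu \cite{xuwu}, whose paper is our starting point, replace centring by closeness in $L^2$. Their bound involves a Lipschitz constant and a density ratio $\kappa$. They verify their assumption for one pass of gradient descent on a convex loss, and they ask for a better understanding of $\kappa$ and for an extension to stochastic gradient descent (SGD). Kostrzewa and Zi\k{e}ba \cite{kostrzewa} stress that a certificate for a postulated change need not cover actual retraining. St\k{e}pka et al.\ \cite{betarce} address retraining directly by testing a point against a sample of retrained models. We adopt their notion of a robust point. Their credible interval is computed for a single point, while the same models are reused throughout the search.

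Retraining on fresh data is also the subject of replicability \cite{ilps}. Reproducing the whole classifier is impossible already for thresholds on the line \cite{bun}. Hopkins, Impagliazzo and Ye \cite{hiy} showed that the prediction at a \emph{fixed} point can be reproduced for every class of finite VC dimension $d$. By their work and that of Zhang \cite{zhang}, this takes order $d/(\alpha^2\varepsilon^2)$ examples for excess error $\alpha$ and disagreement probability $\varepsilon$. These are the closest results to ours. The stability theorem for bagging \cite{soloff} also concerns a fixed point.

Our upper bound combines known ideas. Voting over disjoint subsamples appears in \cite{dwork,levine}, and with shared random thresholds in \cite{hiy}. Controlling a vote at all points through the dual VC dimension is due to Moran and Yehudayoff \cite{my}. The lower bounds are our main contribution. The first uses a Gaussian model like that of \cite{schmidt} and is isoperimetric in spirit, as is \cite{hikly}. The second uses the acyclic coverings of Otto \cite{otto}.

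\subsection{Contributions of This Paper}
\begin{enumerate}
\item We define certification against retraining, with no assumption on how the model changes. Any learner with outputs in a VC class can be made certifiable at a small extra recourse cost (Theorem~\ref{thm:upper}).
\item We prove a lower bound for all training algorithms and all tests (Theorem~\ref{thm:gauss}). It is tight up to constants for linear classifiers, and up to logarithms for one-hidden-layer networks.
\item We construct classes for which certification needs exponentially more data than learning (Theorem~\ref{thm:exp}).
\item We apply the upper bound to dataset perturbation for deep networks trained by SGD (Theorem~\ref{thm:sgd}).
\end{enumerate}

\section{Preliminaries}
Let $\cD$ be a distribution on $\cX\times\{0,1\}$ with marginal $\mu$ on $\cX$. A classifier $m:\cX\to\{0,1\}$ \emph{accepts} $x$ if $m(x)=1$, and $\err_\cD(m)$ is its probability of error. We make the usual measurability assumptions. The letters $c$ and $C_0$ denote positive absolute constants, which may differ between statements.

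\subsection{Counterfactual Explanations}
A user is described by a cost function $\psi:\cX\to[0,1]$, where cost $1$ corresponds to giving up. A truncated distance from the user's present features is an example. Immutable features and data-manifold constraints are expressed by giving cost $1$ to forbidden points. For $A\subseteq\cX$ put
\[
\cost_\psi(A)=\inf_{x\in A}\psi(x),\qquad \cost_\psi(\emptyset)=1 .
\]
The closest counterfactual under $m$ then has cost $\cost_\psi(\{m=1\})$.

\subsection{Primal and Dual VC Dimension}
Let $\cH$ be a class of classifiers of VC dimension $d\ge1$. Its \emph{dual VC dimension} $d^*$ is the largest number of classifiers in $\cH$ on which the points of $\cX$ produce every pattern of decisions. We assume $d^*\geq1$, and use three standard facts.
\begin{enumerate}[(F1)]
\item $d^*<2^{d+1}$ \cite{assouad}.
\item Empirical risk minimization on $C_0d/\alpha^2$ examples has expected error at most $\inf_{h\in\cH}\err_\cD(h)+\alpha$ \cite{talagrand}.
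\item If $h_1,\dots,h_K$ are i.i.d.\ random elements of $\cH$ and $K\ge C_0(d^*+\log(1/\delta))/\varepsilon^2$, then $\sup_x|\frac1K\sum_ih_i(x)-\E h_1(x)|\le\varepsilon/2$ with probability at least $1-\delta$. This is uniform convergence \cite{talagrand} for the dual class.
\end{enumerate}

\section{Main Results}
\subsection{Certification Against Retraining}
A \emph{procedure} receives a sample $S\sim\cD^n$ and returns a classifier $m_S$ and a \emph{certified set} $C_S\subseteq\{m_S=1\}$. We do not restrict its running time or the form of $m_S$. It may use fresh randomness in each run, which we regard as part of $S$. It may also use a random seed $\omega$ that is kept from one run to the next. The retrained model is $M=m_{S'}$ for an independent sample $S'\sim\cD^n$. Following \cite{betarce}, the set of \emph{robust} points is
\[
R=R(\cD,\omega)=\{x:\ \Pr(M(x)=1\mid\omega)\ge1-\delta\}.
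\]

\begin{definition}[Certification, Main Concept]\label{def:cert}
A procedure $(\alpha,\varepsilon,\delta)$-certifies $\cH$ if the following hold for every $\cD$.
\begin{enumerate}
\item Accuracy: $\E\,\err_\cD(m_S)\le\inf_{h\in\cH}\err_\cD(h)+\alpha$.
\item Soundness: $\Pr(C_S\not\subseteq R)\le\delta$.
\item Coverage: $\E\,\mu(\{m_S=1\}\setminus C_S)\le\varepsilon$.
\end{enumerate}
The least $n$ for which such a procedure exists is denoted $n^*(\cH;\alpha,\varepsilon,\delta)$.
\end{definition}

Soundness is what it takes for the test to be valid for every user. If $C_S\subseteq R$, then any search that ends in $C_S$ returns a robust point. Conversely, the cost function $\psi=\I_R$ does not depend on $S$, and its cheapest certified counterfactual fails to be robust whenever $C_S\not\subseteq R$. Coverage excludes tests that achieve soundness by passing nothing.

\subsection{Probabilistic Guarantee and Lower Bounds}
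Take any base learner, possibly randomized, that maps $n_0$ examples to a classifier in $\cH$. Split $n=Kn_0$ examples into $K$ parts, and train $h_1,\dots,h_K$ on them independently. The seed is one number $\tau$, uniform on $[0,1]$. Put
\begin{equation}\label{eq:vote}
v_S=\frac1K\sum_{i=1}^Kh_i,\qquad m_S=\I(v_S\ge\tau),\qquad C_S=\{v_S\ge\tau+\varepsilon\}.
\end{equation}

\begin{theorem}[Upper Bound]\label{thm:upper}
Let $\alpha,\varepsilon,\delta\in(0,1/2)$ and $K\ge C_0(d^*+\log(1/\delta))/\varepsilon^2$. Procedure \eqref{eq:vote} satisfies soundness and coverage, and has the same expected error as the base learner. For every $S$ and every cost function $\psi$,
\begin{equation}\label{eq:price}
\E_\tau\big[\cost_\psi(C_S)-\cost_\psi(\{m_S=1\})\big]\le\varepsilon .
\end{equation}
In particular,
\[
n^*(\cH;\alpha,\varepsilon,\delta)=O\!\left(\frac{d\,(d^*+\log(1/\delta))}{\alpha^2\varepsilon^2}\right).
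\]
\end{theorem}

The first lower bound uses very simple data. Let $s\in(0,1]$ and let $\mathbf a=(a_1,\dots,a_k)$ be unit vectors in $\R^p$. The distribution $\cD_{\mathbf a,s}$ draws a uniform group $j\in[k]$, a uniform sign $\sigma$ and $g\sim\mathcal N(0,I_p)$. It outputs the instance $(j,\sigma(sa_j+g))$ with label $\I(\sigma=1)$. The Bayes classifier is $\I(\langle a_j,x\rangle>0)$. For $k=1$ this is a mixture of two Gaussians with a linear Bayes rule.

\begin{theorem}[Gaussian Lower Bound, Main Theorem]\label{thm:gauss}
Measure accuracy against the Bayes error.
\begin{enumerate}[(a)]
\item Let $p\ge1/c$, $k\ge1$ and $\alpha,\varepsilon,\delta\in(0,c]$. A procedure that satisfies accuracy, soundness and coverage on all the distributions $\cD_{\mathbf a,s}$ needs
\[
n\ \ge\ \frac{c\,k\,p^2}{\alpha^2(\varepsilon+\delta)^2}.
\]
\item Let $p\to\infty$, $n=o(kp^2)$ and $\alpha,\delta\to0$. For procedures that satisfy accuracy and soundness on all the distributions $\cD_{\mathbf a,1}$, we have $\E\,\mu(C_S)\to0$ when $\mathbf a$ is uniformly random.
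\end{enumerate}
\end{theorem}

For $k=1$ and $p\ll n\ll p^2$, two independently fitted linear rules agree on almost all of the population and accept about half of it. By part (b), a sound test still certifies almost nobody.

\begin{corollary}\label{cor:rates}
Let $p\ge1/c$, $\alpha,\varepsilon\in(0,c]$ and $e^{-p}\le\delta\le\varepsilon$. For halfspaces in $\R^p$,
\[
n^*=\Theta\!\left(\frac{p^2}{\alpha^2\varepsilon^2}\right).
\]
For ReLU networks on $\R^p$ with one hidden layer of $k\ge2$ units, and hence $W=\Theta(kp)$ weights,
\[
\frac{c\,Wp}{\alpha^2\varepsilon^2}\ \le\ n^*\ \le\ \frac{C_0\,Wp\log^2W}{\alpha^2\varepsilon^2}.
\]
\end{corollary}

In these examples $d^*$ is at most of order $d$. In general, (F1) and Theorem~\ref{thm:upper} give only $n^*=O(d2^d)$ for constant parameters. The dual dimension entered the theory of sample compression in the same way \cite{my}, and there it has recently been replaced by a polynomial in $d$ \cite{cai}. For certification this is impossible.

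\begin{theorem}[Exponential Lower Bound]\label{thm:exp}
For every sufficiently large $d$ there is a finite class $\cH$ of VC dimension at most $d$ with
\[
n^*(\cH;0.1,0.1,0.1)\ge2^{cd}.
\]
This holds even if the three conditions are required only for distributions labelled without noise by a member of $\cH$. Hence the worst-case sample complexity of certification is $2^{\Theta(d)}$.
\end{theorem}

\textbf{Theorems Comparison.} The table shows the dependence on dimension when the other parameters are small constants. The column for a fixed point follows from \cite{hiy,zhang}, and the last column is new.
\begin{center}
\begin{tabular}{l@{\qquad}c@{\qquad}c@{\qquad}c}
\toprule
Class & Learning & One fixed point & Certification\\
\midrule
Halfspaces in $\R^p$ & $\Theta(p)$ & $\Theta(p)$ & $\Theta(p^2)$\\
One hidden layer & $\widetilde\Theta(W)$ & $\widetilde\Theta(W)$ & $\widetilde\Theta(Wp)$\\
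Worst class of dimension $d$ & $\Theta(d)$ & $\Theta(d)$ & $2^{\Theta(d)}$\\
\bottomrule
\end{tabular}
\end{center}
A quadratic lower bound is known for every class when the two runs must return identical classifiers \cite{hiy}. It does not transfer to certification. For example, all labellings of $d$ points can be certified from $O(d\log d)$ examples by Theorem~\ref{thm:upper}.

\subsection{Proof of Theorem \ref{thm:upper}}
\begin{proof}
Let $\bar v(x)=\E h_1(x)$. By (F3), $\|v_S-\bar v\|_\infty\le\varepsilon/2$ with probability at least $1-\delta$, and in that case $C_S\subseteq\{\bar v\ge\tau+\varepsilon/2\}$. The same bound for $S'$ shows that $\{\bar v\ge\tau+\varepsilon/2\}\subseteq R$. This is soundness.

For every $x$ we have $\Pr_\tau(\tau\le v_S(x)<\tau+\varepsilon)\le\varepsilon$, which gives coverage. Also $\E_\tau m_S(x)=v_S(x)$, so $\E\,\err_\cD(m_S)=\E\,\err_\cD(h_1)$.

The function $f(t)=\cost_\psi(\{v_S\ge t\})$ is nondecreasing with values in $[0,1]$. The left side of \eqref{eq:price} equals
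\[
\int_0^1\big(f(t+\varepsilon)-f(t)\big)\,dt=\int_1^{1+\varepsilon}f-\int_0^\varepsilon f\le\varepsilon .
\]
The bound on $n^*$ follows by taking the base learner of (F2). \qed
\end{proof}

\subsection{Proof of Theorem \ref{thm:gauss}}
The robust set depends on the true direction $a$, while the certified set depends on it only through an estimate $b$. We use a point that makes one prescribed angle with $a$ and another with $b$, and that looks uniformly random from either side.

\begin{lemma}[Two Angles]\label{lem:sphere}
Let $p\ge3$ and $0<\theta<\pi/2$, and let $(a,b)$ be a uniformly random pair of unit vectors in $\R^p$ at angle $\theta$. Let $R\subseteq\R^p$ be determined by $a$, and let $C\subseteq\R^p$ be a random set that is conditionally independent of $a$ given $b$. For an independent $g\sim\mathcal N(0,I_p)$ put
\begin{gather*}
q_1=\Pr(C\not\subseteq R),\quad q_2=\Pr(g\in R\setminus C),\quad q_3=\Pr\big(\I_R(g)\ne\I(\langle a,g\rangle>0)\big),\\
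F(\varphi)=\Pr(g\in R\mid\angle(a,g)=\varphi),\qquad G(\varphi)=\Pr(g\in C\mid\angle(b,g)=\varphi).
\end{gather*}
\begin{enumerate}[(i)]
\item If $\theta\le\varphi\le\pi-\theta$ and $|\varphi-\varphi'|\le\theta$, then $G(\varphi')\le F(\varphi)+q_1$.
\item There are absolute constants $c_0,c_1,p_0>0$ such that $p\ge p_0$, $\theta\le1/\sqrt p$ and $q_3\le c_0$ imply $q_1+q_2\ge c_1\theta\sqrt p$.
\end{enumerate}
\end{lemma}
\begin{proof}
(i) The unit vectors at angle $\varphi$ from $a$ form a connected set, and their angles to $b$ fill $[\varphi-\theta,\varphi+\theta]$. So there is a triple of unit vectors $(a,b,e)$ with $\angle(a,b)=\theta$, $\angle(a,e)=\varphi$ and $\angle(b,e)=\varphi'$. Apply a uniformly random orthogonal map to the triple, and let $x$ be $e$ times an independent $\chi_p$ variable. Then generate $C$ from $b$. By rotation invariance, $\Pr(x\in R)=F(\varphi)$ and $\Pr(x\in C)=G(\varphi')$. If $x\in C$, then $x\in R$ or $C\not\subseteq R$.

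(ii) Let $w=1/\sqrt p$ and $I=[\pi/2-2w,\pi/2+2w]$. The law $\nu$ of $\angle(a,g)$ has density $\Theta(\sqrt p)\sin^{p-2}\varphi$. For large $p$ this is at least $c_2\sqrt p$ on $I$, with $c_2$ absolute. The mass outside $[\theta,\pi-\theta]$ is $O(\sqrt p\,\theta^{p-1})$, which is at most $c_2\theta\sqrt p/8$ for large $p$.

By (i), $F-G\ge-q_1$ on $[\theta,\pi-\theta]$. On $I$ we also have $G(\varphi)\le F(\varphi+\theta)+q_1$. Therefore
\begin{equation}\label{eq:var}
q_2\ge\int(F-G)\,d\nu\ge c_2\sqrt p\,\Delta-q_1-\frac{c_2\theta\sqrt p}{8},
\end{equation}
where $\Delta=\int_I\big(F(\varphi)-F(\varphi+\theta)\big)_+\,d\varphi$.

Take $c_0=c_2/2$ and $T=\lceil w/\theta\rceil$, so that $w\le T\theta\le2w$. The assumption $q_3\le c_0$ gives
\[
\int_{\pi/2-w}^{\pi/2}(1-F)+\int_{\pi/2}^{\pi/2+2w}F\le\frac w2 .
\]
Telescoping over $T$ steps of length $\theta$, we obtain
\[
\frac w2\le\int_{\pi/2-w}^{\pi/2}\big(F(\varphi)-F(\varphi+T\theta)\big)\,d\varphi\le T\Delta .
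\]
Hence $\Delta\ge\theta/4$, and \eqref{eq:var} gives the claim with $c_1=c_2/8$. \qed
\end{proof}

\begin{proof}[of Theorem \ref{thm:gauss}]
Draw $a_1,\dots,a_k$ independently and uniformly. Let $Z=(J,g)$ be independent of everything else, with $J$ uniform on $[k]$ and $g\sim\mathcal N(0,I_p)$. Write $a=a_J$ and $u=\langle a,g\rangle$.

\emph{Consequences of the conditions.} Relative to the law of $Z$, the two label classes have densities $\frac12e^{-s^2/2\pm su}$. So $\mu$ has density $e^{-s^2/2}\cosh(su)\ge1/2$. A disagreement with the Bayes rule adds error at rate $e^{-s^2/2}\sinh(s|u|)\ge s|u|/2$. Since $\Pr(|u|\le t)\le t$, accuracy gives
\begin{equation}\label{eq:acc}
\Pr\big(m_S(Z)\ne\I(u>0)\big)\le\inf_{t>0}\Big(t+\frac{2\alpha}{st}\Big)\le3\sqrt{\alpha/s}.
\end{equation}
By the definition of $R$,
\begin{equation}\label{eq:R}
\Pr(Z\in R,\ m_S(Z)=0)\le\delta .
\end{equation}
Coverage, when it is assumed, gives $\Pr(m_S(Z)=1,\ Z\notin C_S)\le2\varepsilon$. With $\rho=\varepsilon+\delta$, we then have
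\begin{equation}\label{eq:three}
\begin{gathered}
\Pr(C_S\not\subseteq R)\le\delta,\qquad \Pr(Z\in R\setminus C_S)\le\delta+2\varepsilon,\\
\Pr\big(\I_R(Z)\ne\I(u>0)\big)\le3\sqrt{\alpha/s}+2\rho .
\end{gathered}
\end{equation}

\emph{Reduction to Lemma \ref{lem:sphere}.} Fix an integer $N$. Take the examples of group $J$ in order from an infinite i.i.d.\ list $\sigma_i(sa+g_i)$. Let $\bar g$ be the mean of $g_1,\dots,g_N$, and put $\hat b=sa+\bar g$, $b=\hat b/\|\hat b\|$ and $\theta=\angle(a,b)$. With probability at least $1-n/(kN)$, group $J$ receives at most $N$ examples.

Let $\Gamma$ consist of $\omega$, $J$, $(a_j)_{j\ne J}$, the group indices of the examples in $S$, $\|\hat b\|$ and $\theta$. Given $\Gamma$, the pair $(a,b)$ is uniform at angle $\theta$, and $R$ is determined by $a$. The signs $\sigma_i$ and the residuals $g_i-\bar g$, $i\le N$, are independent of $(a,\hat b)$. So if group $J$ receives at most $N$ examples, $S$ is conditionally independent of $a$ given $\Gamma$ and $b$. Lemma~\ref{lem:sphere} then applies, given $\Gamma$, to the parts of $R$ and $C_S$ in group $J$.

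The component of $\sqrt N\bar g$ orthogonal to $a$ has a $\chi_{p-1}$ length, and its component along $a$ is standard normal. Hence
\begin{equation}\label{eq:theta}
\theta\cdot s\sqrt{N/p}\to1\quad\text{in probability as }p\to\infty\text{ and }s^2N/p\to\infty .
\end{equation}

\emph{Part (a).} Put $\eta=c_0/30$, $s=\alpha/\eta^2$, $\Lambda=31/c_1$ and $N=\lceil p^2/(s\Lambda\rho)^2\rceil$. If $c$ is small enough, then $s\le1$, $\Lambda\rho\le1/2$ and $5(3\eta+2\rho)\le c_0$. By \eqref{eq:theta}, we also have $\Lambda\rho/3\le\theta\sqrt p\le1$ with probability at least $0.9$.

Suppose that $n\le kN/10$. By Markov's inequality, each probability in \eqref{eq:three}, conditioned on $\Gamma$, exceeds five times its bound with probability at most $1/5$. Since $3/5+0.1+0.1<1$, there is a value of $\Gamma$ for which none of them does, $\theta$ is in the stated range, and group $J$ has at most $N$ examples. Lemma~\ref{lem:sphere}(ii) gives
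\[
10\rho\ge q_1+q_2\ge c_1\Lambda\rho/3>10\rho ,
\]
a contradiction. So $n>kN/10$, as required.

\emph{Part (b).} Here $s=1$. Choose $N$ with $N/p\to\infty$, $kN/n\to\infty$ and $N/p^2\to0$. Then $\theta\to0$ and $\theta\sqrt p\to\infty$ in probability. Draw $\varphi'$ from $\nu$, and draw $\varphi$ from $\nu$ conditioned on $\varphi>\pi/2$. Both are within $O(1/\sqrt p)$ of $\pi/2$ in probability, so Lemma~\ref{lem:sphere}(i) applies with probability $1-o(1)$. Averaging over $\varphi$, $\varphi'$ and $\Gamma$, and using \eqref{eq:acc} and \eqref{eq:R}, we get
\[
\Pr(Z\in C_S)\le2\Pr(Z\in R,\ u<0)+\delta+o(1)\le6\sqrt\alpha+3\delta+o(1).
\]
The density of $\mu$ has second moment $\cosh1<4$. By Cauchy--Schwarz, $\E\,\mu(C_S)\le2\sqrt{\Pr(Z\in C_S)}\to0$. \qed
\end{proof}

\begin{lemma}\label{lem:dual}
Halfspaces in $\R^p$ have $d^*\le p$. Thresholded ReLU networks on $\R^p$ with $L$ hidden layers of width at most $k$ have $d^*=O(pL\log(2kL))$.
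\end{lemma}
\begin{proof}
Any $T$ affine functions on $\R^p$ produce at most $\sum_{i\le p}\binom Ti$ threshold patterns, which proves the first claim. For the second, take $T\ge p$ networks. Once the activations in all earlier layers are fixed, the at most $Tk$ inputs to the next layer are affine in $x$. So there are at most $(eTk/p)^{p(L+1)}$ output patterns. This is less than $2^T$ once $T\ge C_0pL\log(2kL)$. \qed
\end{proof}

\begin{proof}[of Corollary \ref{cor:rates}]
Halfspaces have $d=p+1$, and the networks have $d=O(W\log W)$ \cite{bartlett}. The upper bounds follow from Theorem~\ref{thm:upper} and Lemma~\ref{lem:dual}. The lower bound for halfspaces is Theorem~\ref{thm:gauss}(a) with one group.

For networks, use $k'=\lfloor k/2\rfloor$ groups in dimension $p-1$, and store the group in the remaining coordinate $t$. With $a_0=0$, consider
\[
\sum_{j=1}^{k'}\Big[\big(\beta(t-j+\tfrac12)+\langle a_j-a_{j-1},x\rangle\big)_+-\big(\beta(t-j+\tfrac12)\big)_+\Big].
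\]
For each $t\in[k']$ and each $x$, this equals $\langle a_t,x\rangle$ once $\beta$ is large. So the infimum of the error over the class is the Bayes error, and Theorem~\ref{thm:gauss}(a) applies. \qed
\end{proof}

\subsection{Proof of Theorem \ref{thm:exp}}
Fix $n\ge1$. We construct a class of VC dimension $O(\log(2n))$ that cannot be certified from $n$ examples. This suffices, because a procedure may ignore examples.

The domain is a union of overlapping labelled sets, called bags, of two kinds. A sample together with an independent positive point from a bag of the first kind will look exactly like a sample together with a selected negative point from a bag of the second kind. The main work is to extend all the labellings to the whole domain while keeping the VC dimension small.

We need one external result. A \emph{covering} of a multigraph is a graph homomorphism onto it that is bijective on the edges at each vertex. For a set $A$ of edges of the base and a vertex $v$ of the covering, let $[v]_A$ be the set of vertices reachable from $v$ along lifts of edges in $A$.

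\begin{lemma}[Otto {\cite[Sections 8--9]{otto}}]\label{lem:otto}
For every $N$, every finite loopless multigraph has a finite covering with no coset cycle of length between $2$ and $N$. A coset cycle is a cyclic sequence $(v_i,A_i)$ of vertices of the covering and edge sets of the base such that, for all $i$,
\[
v_{i+1}\in[v_i]_{A_i}\qquad\text{and}\qquad[v_i]_{A_{i-1}\cap A_i}\cap[v_{i+1}]_{A_i\cap A_{i+1}}=\emptyset .
\]
\end{lemma}
In the language of \cite{otto}, this covering is the Cayley graph of a finite $N$-acyclic groupoid over the given multigraph.

\subsubsection{The Bags.}
Let $Q=1000n^4$. A \emph{descriptor} is a triple $(q,L,\ell)\in[Q]\times[Q]^n\times\{0,1\}$, consisting of a colour, a list of colours and a label. There are $P=2Q^{n+1}$ descriptors. The elements of $[P]$ are called \emph{positions}. We define two kinds of types, each with a family of \emph{links}.
\begin{itemize}
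\item A \emph{plain type} is a labelling of $[P]$ with $P/2$ ones. Its links are the tuples $(a_0,\dots,a_n)$ of distinct positions in which $a_0$ has label $1$.
\item A \emph{coloured type} is a bijection from $[P]$ to the descriptors. Its links are the tuples $(a_0,\dots,a_n)$ in which $a_0$ has label $0$ and $L(a_0)=(q(a_1),\dots,q(a_n))$, and in which $q(a_0),\dots,q(a_n)$ and the entries of $L(a_1),\dots,L(a_n)$ are $n^2+n+1$ distinct colours.
\end{itemize}
In a coloured type, $a$ \emph{points to} $a'$ if $q(a')$ occurs in $L(a)$. In a plain type nothing points to anything.

The base multigraph has the types as vertices. It joins a plain type and a coloured type by one edge for each tuple that is a link of both and has the same labels at $a_1,\dots,a_n$ in both. Let $E_a$ be the set of edges whose tuple contains position $a$. Put
\[
d_0=\lceil C_0\log(2n)\rceil,\qquad N=2^{d_0}\big(P+d_0P^{P+1}\big),
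\]
with $C_0$ large, and take the covering from Lemma~\ref{lem:otto}.

The domain $\cX$ consists of the pairs $(a,[v]_{E_a})$, and $\pos$ denotes the first coordinate. Each vertex $v$ of the covering defines a \emph{bag}
\[
U=\{(a,[v]_{E_a}):a\in[P]\}.
\]
The bag inherits labels $\ell_U$ and a pointing relation from the type of $v$. Two points are \emph{adjacent} if they lie in a common bag.

Call $B\subseteq U$ \emph{admissible in $U$} if $|B|\le n+1$ and the following hold.
\begin{enumerate}[({A}1)]
\item Either there is no pointing inside $B$, or $|B|\ge2$ and one element, the \emph{head}, points to all the others, with no further pointing inside $B$.
\item No point of $U$ is pointed to by two different non-head elements of $B$.
\end{enumerate}
The points of a link form an admissible set, and subsets of admissible sets are admissible.

\begin{lemma}\label{lem:bags}
\begin{enumerate}[(i)]
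\item The bags of two different vertices meet in a set that is admissible in both. In particular they are different sets.
\item For distinct $y,z\in U$, let $\lambda(y,z)=1$ if $z$ points to $y$ in $U$, and $\lambda(y,z)=\ell_U(z)$ otherwise. This value does not depend on the bag $U$.
\item Every clique of the adjacency graph lies in a bag, and the graph has no chordless cycle of length between $4$ and $N$.
\end{enumerate}
\end{lemma}
\begin{proof}
The absence of coset cycles of length $2$ says that $[v]_A\cap[v]_{A'}=[v]_{A\cap A'}$. For a set $B$ of points let $E_B=\bigcap_{z\in B}E_{\pos z}$. If the bag of $v$ contains $B\neq\emptyset$, it follows that the vertices whose bags contain $B$ are exactly those of $[v]_{E_B}$. So two different such vertices are joined by a path of edges whose tuples contain all the positions of $B$. The first and last edges of the path give (i).

For (ii), consider one edge of such a path for $B=\{y,z\}$. If $z$ is at position $a_0$, then $\lambda(y,z)=1$ at both ends. Otherwise $z$ does not point to $y$, and it has the same label at both ends.

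For (iii), consider a cyclic sequence of between $3$ and $N$ nonempty sets $B_i$. Suppose that each $B_{i-1}\cup B_i$ lies in the bag of some $v_i$, but no $B_{i-1}\cup B_i\cup B_{i+1}$ lies in a bag. Then $(v_i,E_{B_i})$ is a coset cycle, so no such sequence exists. The points of a short chordless cycle would form such a sequence. So would any partition into three parts of a minimal clique that lies in no bag. \qed
\end{proof}

Let $\cD_U$ be the uniform distribution on $U$ with labels $\ell_U$.

\begin{lemma}[Indistinguishability]\label{lem:hard}
With $\alpha=\varepsilon=\delta=0.1$, no procedure using $n$ examples has expected error at most $\alpha$ and satisfies soundness and coverage on every $\cD_U$.
\end{lemma}
\begin{proof}
Choose a uniform edge of the base, and then a uniform lift of it. Let $U$ be the plain bag and $U'$ the coloured bag at its ends. Let $S$ be the labelled points at positions $a_1,\dots,a_n$, and let $x$ be the point at $a_0$. These are the same in both bags. Given the base edge, each end is uniform in its fibre. So the law of the tuple given either bag equals its law given that bag's type.

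The number of coloured types in which a given tuple is a link with prescribed labels depends on neither the tuple nor the labels. Hence, given $U$, the tuple is a uniform link. It follows that $(S,x)$ is within total variation $(n+1)^2/P\le0.01$ of a sample from $\cD_U^n$ together with an independent uniform positive point. The error bound and coverage give
\[
\Pr(x\in C_S)\ge1-2\alpha-2\varepsilon-0.01=0.59 .
\]

Given $U'$, the $n^2+n+1$ colours of the link are uniform subject to being distinct. Independently, the labels of $a_1,\dots,a_n$ are drawn without replacement from $P/2$ zeros and $P/2-1$ ones. Making all these colours and labels independent and uniform changes the law by at most $(n^2+n+1)^2/(2Q)+n^2/P\le0.01$. After this change, $S\sim\cD_{U'}^n$, and the marginal law of $x$ is uniform on the negative points of $U'$. The retrained model accepts such a point with probability at most $2\alpha$, so $\Pr(x\in R(\cD_{U'},\omega))\le2\alpha/(1-\delta)$. Soundness gives
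\[
\Pr(x\in C_S)\le\frac{2\alpha}{1-\delta}+\delta+0.01<0.34 .
\]
The two bounds concern the same event, which is a contradiction. \qed
\end{proof}

It remains to extend each $\ell_U$ to a classifier $h_U$ on $\cX$ so that $\cH=\{h_U\}$ has VC dimension less than $d_0$.

\subsubsection{The Classifiers.}
Fix a bag $U_0$, called the root. A point is \emph{live} if it lies in $U_0$ or can be reached from $U_0$ by a path along which the positions increase. For a live $x\notin U_0$, a \emph{parent} of $x$ is a live neighbour of least position, and $t(x)$ is that position. Put $t=0$ on $U_0$, so that $t(x)<\pos x$ for every live $x$. Let
\[
O(x)=\{z:\ z\text{ is a live neighbour of }x\text{ and }t(z)<t(x)\}.
\]
Every parent of $x$ lies in $O(x)$. We show below that $O(x)\cup\{x\}$ is a clique. It therefore lies in a bag, and the parent is unique.

Define $h=h_{U_0}$ to be $\ell_{U_0}$ on $U_0$ and $0$ at points that are not live. At the other points we use induction on $t$. Let $y$ be the parent of $x$, and define the set of \emph{anchors}
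\[
A=\{y\}\cup\{z\in O(x)\setminus\{y\}:\ h(z)\ne\lambda(y,z)\}.
\]
Choose a bag $U\supseteq O(x)\cup\{x\}$ and put
\begin{equation}\label{eq:rule}
h(x)=\begin{cases}1&\text{if $x$ points in $U$ to at least $\min(2,|A|)$ anchors,}\\ \ell_U(x)&\text{otherwise.}\end{cases}
\end{equation}
The choice of $U$ does not matter. If there are several choices, then $O(x)\cup\{x\}$ is admissible in each of them. Then $x$ points to all the anchors or to none, and \eqref{eq:rule} gives $\lambda(y,x)$.

\subsubsection{Local Description.}
All these definitions can be carried out inside the graph induced on a set $\mathcal W\supseteq U_0$. Suppose $|\mathcal W|\le N$. By Lemma~\ref{lem:bags}(iii) this graph is chordal. Its maximal cliques are therefore the nodes of a tree in which the nodes containing any given point form a subtree \cite{gavril}. Assign to each node $V$ a bag $U(V)\supseteq V$. By maximality, different nodes receive different bags. So the intersection of two neighbouring nodes is admissible in both of their bags.

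The set $U_0$ is a node, and we root the tree there. Let $V$ be another node and $V^-$ the node above it. Call the points of $V\setminus V^-$ \emph{new}, and let $B$ be the set of live points of $V\cap V^-$. If $B\ne\emptyset$, let $y$ be its point of least position, and call $z\in B$ \emph{old} if $t(z)<\pos y$.

\begin{lemma}\label{lem:local}
Work inside $\mathcal W$. If $B=\emptyset$, no point of $V$ is live. Otherwise the live points of $V$ are those of position at least $\pos y$. Each new live point $x$ has the unique parent $y$, and $O(x)$ is the set of old points of $B$.
\end{lemma}
\begin{proof}
Let $\mathcal W'$ be the set of points that occur in $V$ or below it, but not in $V^-$. It is disjoint from $U_0$, and all its outside neighbours lie in $V\cap V^-$. So every increasing path from $U_0$ to $\mathcal W'$ passes through $B$. This proves the first claim. It also shows that every live $z\in\mathcal W'$ has $\pos z>\pos y$, and hence $t(z)\ge\pos y$. The other claims follow because $V$ is a clique containing $B$. \qed
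\end{proof}

We now compare $\mathcal W$ with $\cX$. Restricting to $\mathcal W$ can only shrink the live set and increase $t$. Nothing changes at a point for which $\mathcal W$ contains a chain of successive parents leading to $U_0$. Such a chain has at most $P$ points.

Given $z,z'\in O(x)$, let $\mathcal W$ consist of $U_0$ and such chains for $x$, $z$ and $z'$. Lemma~\ref{lem:local} shows that $z$ and $z'$ lie in a common node. This proves that $O(x)\cup\{x\}$ is a clique, as promised.

The \emph{closure} of a set is obtained by adding $U_0$, and then repeatedly adding $O(x)$ for each live $x\notin U_0$ in the set. Since $|O(x)|<P$ and $t$ decreases at each step, the closure of $d_0$ points has size at most $P+d_0P^{P+1}$. If $\mathcal W$ contains the closure, then liveness, $t$ and $O$ are the same in $\mathcal W$ as in $\cX$ at every point of the closure. By induction on $t$, so is $h$.

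Return to the tree, and suppose $B\ne\emptyset$. Call $z\in B\setminus\{y\}$ \emph{bad} if $h(z)\ne\lambda(y,z)$. By Lemma~\ref{lem:local}, all new live points of $V$ use the same anchor set $A$, consisting of $y$ and the old bad points. The key fact is that bad points do not accumulate along the tree.

\begin{lemma}[Few Exceptions]\label{lem:few}
Let $u=|A|$, and let $w$ be the number of bad points of $B$ that are not old. If $u\ge2$ then $u+2w\le7$, and if $u=1$ then $w\le4$. In particular $u+w\le7$.
\end{lemma}
\begin{proof}
We use induction on the depth. At a child of the root, all points of $B$ are old, and only the head of $B$ in $U_0$ can be bad. So $u\le2$ and $w=0$.

Let $V'$ be a child of $V\neq U_0$, with corresponding data $B'\ne\emptyset$, $y'$, $A'$, $u'$ and $w'$. Both $B$ and $B'$ are admissible in $U=U(V)$, and heads and pointing refer to this bag. A bad point $z$ of $B'$ is either the head of $B'$ with $h(z)=0$, or a non-head with $h(z)\ne\ell_U(z)$. There are four kinds.
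\begin{enumerate}[(1)]
\item \emph{$z=y$, or $z$ is a bad point of $B$.}
\item \emph{$z$ is new and is not the head of $B'$.} By \eqref{eq:rule}, $z$ points to at least $\min(2,u)$ anchors. By (A1) these anchors are outside $B'$. By (A2), different points of this kind point to disjoint sets of anchors.
\item \emph{$z$ is the head of $B'$ and is not of kind (1).} If $z$ is new, it points to fewer than $\min(2,u)$ anchors, since $h(z)=0$. If $z\in B$, it is not the head of $B$, since $h(z)=0$ would make it of kind (1), and so it points to no anchor. In both cases $|A\cap B'|<\min(2,u)$.
\item \emph{$z\in B$ is not the head of $B'$ and is not of kind (1).} Then $\lambda(y,z)=h(z)\ne\ell_U(z)$, so $z$ is the head of $B$. By (A1) and (A2), every other non-head of $B'$ is new and points to no point of $B$, and so it is not bad.
\end{enumerate}
If kind (4) occurs, $B'$ has at most two bad points and the claim holds. Assume that it does not. Let $j$ be the number of points of kind (2), and let $e\in\{0,1\}$ be the number of kind (3).

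\emph{Case $y\in B'$.} Then $y'=y$. The points of $B\cap B'$ keep their status and new points are not old, so $A'=A\cap B'$ and $w'\le w+j+e$. If $u=1$, then $j=e=0$ and the claim is inherited. If $u\ge2$, then $u'\le u-2j$, so $u'+2w'\le7+2e$. This suffices, because $e=1$ forces $u'=1$.

\emph{Case $y\notin B'$.} Every $z\in B'$ has $t(z)\le\pos y<\pos y'$, so it is old. Thus $w'=0$, and
\[
u'\le1+|A\cap B'|+w+j+e .
\]
If $u=1$, then $A\cap B'=\emptyset$ and $j\le1$, so $u'\le7$. If $u\ge2$ and $e=0$, then $|A\cap B'|\le u-\max(1,2j)$, so $u'\le u+w\le7$. If $u\ge2$ and $e=1$, then $|A\cap B'|\le1$ and $j\le u/2$, so $u'\le3+(u+2w)/2<7$. \qed
\end{proof}

\begin{proof}[of Theorem \ref{thm:exp}]
Suppose that $x_1,\dots,x_{d_0}$ are shattered by the classifiers of $2^{d_0}$ roots. Let $\mathcal W$ be the union, over these roots, of the closures of $\{x_1,\dots,x_{d_0}\}$. Then $|\mathcal W|\le N$, and all the values at the $x_i$ can be computed inside $\mathcal W$. Fix one tree for $\mathcal W$ and one assignment of bags. From now on only the root varies.

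For a non-root node $V$ and $Z\subseteq V$, the \emph{state on $Z$} consists of the live points of $Z$, the values $h|_Z$, and the sets $Z\cap A$ and $Z\cap\{y\}$. The last two are empty if $B=\emptyset$. States have two properties.

First, they propagate downwards. If $V'$ is a child of $V$, the state of $V$ on $V\cap V'$ determines $B'$, $y'$ and the bad points of $B'$. By the two cases in the proof of Lemma~\ref{lem:few}, it also determines $A'$. By Lemma~\ref{lem:local} and \eqref{eq:rule}, it then determines the state of $V'$ on all of $V'$.

Second, there are few states. The live points of $Z$ form a final segment in the order of positions. At these points $h$ agrees with the right side of \eqref{eq:rule}, except possibly at $y$, the bad points and the head of $B$. By Lemma~\ref{lem:few} there are at most $8$ exceptions and at most $7$ anchors. The right side of \eqref{eq:rule} depends on the anchors only through the multiset of their colours. So, as the root varies, the number of states on $Z$ is at most
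\[
(|Z|+1)^{1+8+7+1}(Q+1)^7 .
\]

Choose nodes $V_i\ni x_i$, and let $\mathcal T$ be the smallest subtree containing them. Call a node \emph{key} if it is some $V_i$ or has degree at least $3$ in $\mathcal T$. There are at most $2d_0$ key nodes. For a key node $V$, let $Z_V$ consist of the $x_i$ in $V$ and the intersections of $V$ with its at most $d_0$ neighbours in $\mathcal T$. Then $|Z_V|\le d_0(n+2)$.

Consider a root that is not a key node, and delete all key nodes from the tree. The component of the root is adjacent to at most two key nodes. The path from the root to each $V_i$ passes through one of them and then stays in $\mathcal T$. By propagation, these key nodes and their states on the sets $Z_V$ determine $h(x_1),\dots,h(x_{d_0})$. Hence
\[
2^{d_0}\le2d_0+(2d_0)^2\big(d_0(n+2)+1\big)^{34}(Q+1)^{14}.
\]
Since $Q=1000n^4$, this is false when the constant in $d_0=\lceil C_0\log(2n)\rceil$ is large. So $\cH$ has VC dimension less than $d_0$. Each $\cD_U$ is labelled by $h_U\in\cH$, and Lemma~\ref{lem:hard} gives $n^*(\cH;0.1,0.1,0.1)>n$. \qed
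\end{proof}

\section{Case Study: Dataset Perturbation for Deep Networks}
\subsection{Problem Setting and Assumptions}
We return to the problem of Xu and Wu \cite{xuwu}, in which $r$ training examples are replaced, and allow a larger change. The original model is trained on $S\sim\cD^n$. First, $S$ is replaced by a sample $S'$ with the same law, which may be equal to $S$, overlap with it or be independent of it. Then an adversary replaces $r$ examples of $S'$, producing $S''$. The adversary may know both samples, the seed and the counterfactuals that were issued.

We assume only that the base learner returns a thresholded ReLU network on $\R^p$ with $L$ hidden layers of width at most $k$. It may be SGD or any other optimizer, with any loss, step sizes and number of epochs. Its initialization and minibatch order may be redrawn at retraining. The deployed model is the vote \eqref{eq:vote}.

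\subsection{Theoretical Result}
\begin{theorem}[Arbitrary Optimizers]\label{thm:sgd}
Let $\varepsilon,\delta\in(0,1/2)$ and
\[
K\ge C_0\,\frac{pL\log(2kL)+\log(1/\delta)}{\varepsilon^2}.
\]
With probability at least $1-2\delta$,
\[
\sup_{x\in\R^p}|v_S(x)-v_{S''}(x)|\le\varepsilon+\frac rK .
\]
On this event, every counterfactual with $v_S(x)\ge\tau+\varepsilon+r/K$ is accepted by the retrained model, however it was found. For every user, requiring this margin adds at most $\varepsilon+r/K$ to the expected cost.
\end{theorem}
\begin{proof}
By Lemma~\ref{lem:dual} and (F3), each of $v_S$ and $v_{S'}$ is uniformly within $\varepsilon/2$ of $\bar v$ with probability at least $1-\delta$. A union bound needs no independence between the two. The adversary alters at most $r$ of the $K$ parts, so $\|v_{S'}-v_{S''}\|_\infty\le r/K$, as in \cite{levine}. The cost bound is the computation for \eqref{eq:price} with $\varepsilon+r/K$ in place of $\varepsilon$. \qed
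\end{proof}

The bound contains no Lipschitz constant and no density ratio $\kappa$, and the number of networks grows only logarithmically with their width. It applies to the vote over SGD runs, whose expected error is that of one run on $n/K$ examples. It makes no claim about a single run.

\section{Conclusion}
Certifying counterfactuals against retraining is statistically harder than learning, and harder than reproducing the prediction at a fixed point. A factor of the dual VC dimension in the sample size always suffices. For linear classifiers and one-hidden-layer networks this factor is the number of features, up to logarithms, and no method avoids it. For general classes the necessary factor can be exponential in the VC dimension.

\textbf{Future Work.} Our lower bounds concern retraining on an independent sample and tests that are valid for all cost functions. A test designed for one cost function, or for a small change of the data, may need fewer examples, and the exact rates in those settings are open. So is the optimal dependence on the depth of a network.

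\begin{thebibliography}{99}
\bibitem{assouad} Assouad, P.: Densit\'e et dimension. Ann. Inst. Fourier \textbf{33}(3), 233--282 (1983)
\bibitem{bartlett} Bartlett, P.L., Harvey, N., Liaw, C., Mehrabian, A.: Nearly-tight VC-dimension and pseudodimension bounds for piecewise linear neural networks. J. Mach. Learn. Res. \textbf{20} (2019)
\bibitem{black} Black, E., Wang, Z., Fredrikson, M., Datta, A.: Consistent counterfactuals for deep models. In: ICLR (2022)
\bibitem{bun} Bun, M., Gaboardi, M., Hopkins, M., Impagliazzo, R., Lei, R., Pitassi, T., Sivakumar, S., Sorrell, J.: Stability is stable: Connections between replicability, privacy, and adaptive generalization. In: STOC (2023)
\bibitem{cai} Cai, Y., Gupta, V., Jiang, Y., Liaw, C., Mehta, A., Moran, S., Velegkas, G., Wang, D., Warmuth, M.K.: Near-quadratic sample compression for all VC classes. arXiv:2611.25011 (2026)
\bibitem{dwork} Dwork, C., Feldman, V.: Privacy-preserving prediction. In: COLT (2018)
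\bibitem{gavril} Gavril, F.: The intersection graphs of subtrees in trees are exactly the chordal graphs. J. Combin. Theory Ser. B \textbf{16}, 47--56 (1974)
\bibitem{hamman} Hamman, F., Noorani, E., Mishra, S., Magazzeni, D., Dutta, S.: Robust counterfactual explanations for neural networks with probabilistic guarantees. In: ICML (2023)
\bibitem{hikly} Hopkins, M., Impagliazzo, R., Kane, D., Liu, S., Ye, C.: Replicability in high dimensional statistics. In: FOCS (2024)
\bibitem{hiy} Hopkins, M., Impagliazzo, R., Ye, C.: Approximate replicability in learning. arXiv:2510.20200 (2025)
\bibitem{ilps} Impagliazzo, R., Lei, R., Pitassi, T., Sorrell, J.: Reproducibility in learning. In: STOC (2022)
\bibitem{jiang} Jiang, J., Leofante, F., Rago, A., Toni, F.: Formalising the robustness of counterfactual explanations for neural networks. In: AAAI (2023)
\bibitem{survey} Jiang, J., Leofante, F., Rago, A., Toni, F.: Robust counterfactual explanations in machine learning: A survey. arXiv:2402.01928 (2024)
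\bibitem{kostrzewa} Kostrzewa, M., Zi\k{e}ba, M.: Robust to which model change? A unified evaluation of robust counterfactual explanations. arXiv:2609.30918 (2026)
\bibitem{levine} Levine, A., Feizi, S.: Deep partition aggregation: Provable defenses against general poisoning attacks. In: ICLR (2021)
\bibitem{my} Moran, S., Yehudayoff, A.: Sample compression schemes for VC classes. J. ACM \textbf{63}(3), Article 21 (2016)
\bibitem{otto} Otto, M.: Acyclicity in finite groups and groupoids. arXiv:1806.08664, revised version dated January 2020
\bibitem{rawal} Rawal, K., Kamar, E., Lakkaraju, H.: Algorithmic recourse in the wild: Understanding the impact of data and model shifts. arXiv:2012.11788 (2020)
\bibitem{schmidt} Schmidt, L., Santurkar, S., Tsipras, D., Talwar, K., M\k{a}dry, A.: Adversarially robust generalization requires more data. In: NeurIPS (2018)
\bibitem{soloff} Soloff, J.A., Barber, R.F., Willett, R.: Bagging provides assumption-free stability. arXiv:2301.12600 (2023)
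\bibitem{betarce} St\k{e}pka, I., Stefanowski, J., Lango, M.: Counterfactual explanations with probabilistic guarantees on their robustness to model change. In: KDD (2025). arXiv:2408.04842
\bibitem{talagrand} Talagrand, M.: Sharper bounds for Gaussian and empirical processes. Ann. Probab. \textbf{22}(1), 28--76 (1994)
\bibitem{ellice} Turbal, B., Voitsitska, I., Semenova, L.: ElliCE: Efficient and provably robust algorithmic recourse via the Rashomon sets. arXiv:2602.07674 (2026)
\bibitem{roar} Upadhyay, S., Joshi, S., Lakkaraju, H.: Towards robust and reliable algorithmic recourse. In: NeurIPS (2021)
\bibitem{wachter} Wachter, S., Mittelstadt, B., Russell, C.: Counterfactual explanations without opening the black box: Automated decisions and the GDPR. Harvard J. Law Technol. \textbf{31}(2), 841--887 (2018)
\bibitem{xuwu} Xu, A., Wu, T.: Generally-occurring model change for robust counterfactual explanations. arXiv:2407.11426 (2024)
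\bibitem{zhang} Zhang, G.: The optimal sample complexity of pointwise replicable agnostic learning. arXiv:2610.25062 (2026)
\end{thebibliography}

\end{document}
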